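# Boosting the Modified Log-Sobolev Constant without Marginal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Feng, Yin and Zhang compared the modified log-Sobolev (MLS) constants of the Glauber dynamics at two external fields, assuming spectral independence with all fields. We ask what survives when that hypothesis is removed. For every distribution on a finite product space, we show that the MLS constant under the worst pinning, at unit update rate per site, is a $100$-Lipschitz function of the Hamiltonian in a Dobrushin-type norm.

We also consider segments of bounded length in this norm, with interactions of bounded arity. A dimension-free bound on the worst-pinning MLS constant propagates from one end to the other, provided that the worst-pinning spectral gap stays bounded below. The resulting constant is dimension-free but very small. For Boolean distributions we obtain boosting theorems with one-sided fields, with a quadratic loss when spectral independence holds in $\infty$-norm. No result assumes anything about the marginals.

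## 1. Introduction

Let $V$ be a set of $n$ sites, each with a finite set of spins. Let $\mu$ be a distribution on the product space, other than a point mass, with support $\Omega(\mu)$. Write $\mu_v^x$ for the law of the spin at $v$ given that the other spins agree with $x$. The *Glauber dynamics* resamples each site from this law at rate one.

For a distribution $\nu$ with support $\Omega(\mu)$, let $D(\nu\|\mu)$ be the relative entropy, and put
$$
I(\nu|\mu)=\sum_{v\in V}\mathbf E_{x\sim\nu}\big[D(\nu_v^x\|\mu_v^x)+D(\mu_v^x\|\nu_v^x)\big],
\qquad
\rho(\mu)=\inf_{\nu\ne\mu}\frac{I(\nu|\mu)}{D(\nu\|\mu)} .
\tag{1}
$$
This is the *MLS constant*, and it equals $n$ times the constant of the discrete-time chain. The dynamics mixes in time $O(\rho(\mu)^{-1}\log n)$ when $\log(1/\mu_{\min})$ is polynomial in $n$ [BT06]. A dimension-free bound on $\rho$ then gives mixing after $O(n\log n)$ updates.

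A *pinning* of $\mu$ is $\mu$ conditioned on a feasible configuration of a set of sites, possibly empty. Let $\rho_{\min}(\mu)$ and $\gamma_{\min}(\mu)$ be the least MLS constant and the least spectral gap among all pinnings. Point masses are given the value $+\infty$.

Chen, Feng, Yin and Zhang [CFYZ21b] proved a *boosting theorem*, which bounds $\rho(\mu)$ in terms of $\rho_{\min}$ at a smaller external field. It requires spectral independence in $\infty$-norm with all fields. Later work allowed a restricted range of fields [AJKPV21, CFYZ22, CE22] or tilted the interactions [CJMYZ26]. The entropy bounds there need a condition on the marginals, such as marginal stability. The recent criteria of [GP27, HT27] likewise combine spectral independence with bounds on probabilities under pinning. For the spectral gap, boosting needs no such condition [CFYZ21a].

This suggests a basic question. *Is $\rho_{\min}$ by itself a dimension-free continuous function of the model, and how far can the model move before a bound on it is lost?*

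For $H(x)=\sum_{A\subseteq V}H_A(x_A)$, define
$$
\mu^H\propto e^H\mu,\qquad \|H\|=\max_{v\in V}\sum_{A\ni v}|A|\,(\max H_A-\min H_A).
$$
The *arity* of $H$ is the largest size of a set $A$ with $H_A$ nonconstant. The Holley–Stroock principle [HS87] loses a factor exponential in the oscillation of $H$, which can be of order $n\|H\|$. For finite-range lattice systems, stability under small $\|H\|$ follows from the equivalence with Dobrushin–Shlosman mixing [SZ92]. The next two theorems require no geometry, and they allow hard constraints and arbitrarily small marginals.

**Theorem 1.1 (boosting along a segment).** *For every integer $k\ge1$ and all $L,\gamma,\rho>0$ there is $c=c(k,L,\gamma,\rho)>0$ with the following property. Let $\mu$ be a distribution on a finite product space, and let $H$ have arity at most $k$ and $\|H\|\le L$. If*
$$
\rho_{\min}(\mu)\ge\rho\qquad\text{and}\qquad \gamma_{\min}(\mu^{rH})\ge\gamma\quad\text{for all }r\in[0,1],
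$$
*then $\rho_{\min}(\mu^H)\ge c$.*

Since $\rho_{\min}\le2\gamma_{\min}$, the condition on the gap is necessary for a uniform MLS bound along the segment. Our constant $c$ is very small: its reciprocal is a tower of exponentials of height $O(1+L/\gamma)$.

The condition at the starting point cannot be dropped. On two Boolean sites, give one configuration weight $1$ and the other three weight $\varepsilon$. Then $\gamma_{\min}$ stays bounded below as $\varepsilon\to0$, while $\rho\to0$.

For small perturbations the bound is linear and needs no hypothesis.

**Theorem 1.2 (Lipschitz continuity).** *For every distribution $\mu$ on a finite product space, other than a point mass, and every $H$,*
$$
\big|\rho_{\min}(\mu^H)-\rho_{\min}(\mu)\big|\le100\,\|H\| .
$$

Thus an MLS bound that holds under all pinnings survives, up to a factor two, every perturbation of norm at most $\rho_{\min}/200$. The order of this radius is optimal. The Curie–Weiss model at $\beta<1$ has $\rho_{\min}\ge1-\beta$ [AJKPV22], and it lies within distance $O(1-\beta)$ of the critical model, whose gap tends to zero.

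*Remark.* Deleting the term $D(\mu_v^x\|\nu_v^x)$ from (1) turns $\rho$ into the reciprocal of the constant in approximate tensorization (AT) of entropy. All four theorems of this paper hold in that version too, and the proofs cover both.

### 1.1. Results for external fields

Let $\mu$ be a distribution on $\{-1,+1\}^V$. For $\lambda\in\mathbb R_{>0}^V$, let $\mu^{(\lambda)}(x)\propto\mu(x)\prod_{v:x_v=+1}\lambda_v$. A scalar $\lambda$ denotes a constant vector. The *influence matrix* [ALO20] is
$$
\Psi_\mu(u,v)=\mu(X_v=+1\mid X_u=+1)-\mu(X_v=+1\mid X_u=-1)
$$
when $u\neq v$ and both conditions are feasible, and is zero otherwise.

**Theorem 1.3 (boosting with one-sided fields).** *Let $\theta\in(0,1)$ and $\eta,\rho>0$.*

*(a) Suppose that $\lambda_{\max}(\Psi)\le\eta$ for every pinning of $\mu^{(\lambda)}$ and every scalar $\lambda\in[\theta,1]$. If $\rho_{\min}(\mu^{(\theta)})\ge\rho$, then $\rho_{\min}(\mu)\ge c(\eta,\theta,\rho)>0$.*

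*(b) Suppose that $\|\Psi\|_\infty\le\eta$ for every pinning of $\mu^{(\lambda)}$ and every $\lambda\in[\theta,1]^V$. Then*
$$
\rho_{\min}(\mu)\ \ge\ \frac{\theta^{\,9\eta+18}}{700(1+\eta)}\ \rho_{\min}(\mu^{(\theta)})^2 .
$$

A boosting theorem with one-sided fields was requested in [CFYZ21b]. The intended application, the hard-core model, was settled in [CFYZ22, CE22] using marginal conditions. Theorem 1.3 dispenses with those conditions. Its dependence on the constant at $\theta$ is worse than the linear one of [CFYZ21b], but it still turns a dimension-free bound into a dimension-free bound.

We also prove that the central inequality of [CFYZ21b] is necessary. Draw $X\sim\mu$, and form $R$ by keeping each site with $X_v=+1$ independently with probability $1-\theta$. Then $\mu$ satisfies *$\theta$-magnetized block factorization* with parameter $C$ if
$$
\mathbf{Ent}_\mu f\le C\,\mathbf E_R\big[\mathbf{Ent}_{\mu(\cdot\mid R)}f\big]\qquad\text{for all }f\ge0 .
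$$

**Theorem 1.4.** *If $\mu$ is a distribution on $\{-1,+1\}^V$ with $\rho(\mu)\ge\rho\in(0,2]$, then for every $\theta\in(0,1)$ it satisfies $\theta$-magnetized block factorization with $C=20/(\rho\theta^3)$.*

This is particular to the product structure. For general Markov chains, entropy decay in continuous time does not give comparable contraction in half a step [CCGP24].

### 1.2. Open problems

We do not know whether the constant in Theorem 1.1 can be polynomial in $\rho$, or whether the bound on the arity is needed. We also do not know whether the square in Theorem 1.3(b) is necessary.

## 2. Proof outline

Fix a family of nonempty *blocks* $A\subseteq V$ with weights $w_A>0$ such that
$$
\sum_{A\ni v}|A|\,w_A\le1\qquad\text{for all }v\in V.
\tag{2}
$$
An *event* $a=(A,y)$ asserts that $x_A=y$. It has indicator $\mathbf 1_a$ and weight $w_a=w_A$. Let $\mathcal E$ be the set of events. For $t\in\mathbb R^{\mathcal E}$, put
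$$
G_t=\sum_a w_at_a\mathbf 1_a,\qquad \mu[t]=\mu^{G_t},\qquad \langle t,\mu\rangle=\mathbf E_\mu G_t .
$$
Adding a constant to all entries of $t$ does not change $\mu[t]$.

Given $H$ with $\|H\|>0$, take $w_A=(\max H_A-\min H_A)/\|H\|$, omitting blocks of weight zero. Then each of $H$ and $-H$ equals, up to a constant, some $G_t$ with $t\in[0,\|H\|]^{\mathcal E}$.

**Definition 2.1.** The distribution $\mu$ is *$\sigma$-stable* if, for every pinning $\mu'$ and every $t$,
$$
\sigma\,\mathbf{Var}_{\mu'}(G_t)\le Q_{\mu'}(t):=\sum_Aw_A\mathbf{Var}_{\mu'}\big(t_{(A,X_A)}\big).
$$

For Boolean spins and singleton blocks of weight one, the correlation matrix of the nonconstant spins is similar to $\mathrm{Id}+\Psi$. Hence $\lambda_{\max}(\Psi)\le\eta$ under all pinnings gives $\frac1{1+\eta}$-stability.

Let $\varphi(q,p)=(q-p)^2/(q+p)$, with $\varphi(0,0)=0$, and define
$$
\Phi(\nu,\mu)=\sum_aw_a\,\varphi(\nu(a),\mu(a)).
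$$
Call an event *mild* if $\nu(a)\le2\mu(a)$, and *hot* otherwise. With $q=\nu(a)$ and $p=\mu(a)>0$, one checks that
$$
\frac{(q-p)^2}{p}\le3\varphi\ \ \text{if mild},\qquad q\le6\varphi\ \ \text{if hot},\qquad p\le2q+6\varphi\ \ \text{always}.
\tag{3}
$$

**Lemma 2.2.** *(a) Every $\mu$ is $\gamma_{\min}(\mu)$-stable.*

*(b) If $\mu$ is $\sigma$-stable and the entries of $t$ lie in an interval of length $s<\sigma$, then $\mu[t]$ is $(\sigma-s)$-stable.*

*(c) If $\mu$ is $\sigma$-stable with $\sigma>0$, then $\Phi(\nu,\mu)\le9D(\nu\|\mu)/\sigma$ for all $\nu$.*

These are versions of known arguments. Part (a) follows [AJKPV24], part (b) is the trickle-down argument of [AKV24, CCCYZ25], and part (c) is the tangent argument behind entropic independence [AJKPV22]. We prove them in Section 4 in the form needed.

### 2.1. Censored localization

The field dynamics [CFYZ21a, CE22] and its extension to events [CJMYZ26, Remark 1.5] lower the weight of an event by occasionally reporting that it holds. This discloses relative entropy at rate $q\log(q/p)-q+p$. Lemma 2.2(c) controls that rate only when $q/p$ is bounded, and marginal conditions have served to control the rest.

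We instead *suspend reporting on an event while it is hot*. The process thus depends on $\nu$, and it leaves part of the tilt in place. The leftover tilt is small on average, because the total mass of the hot events is at most $6\Phi$.

Fix a distribution $\pi$ and a set $\mathcal E_0\subseteq\mathcal E$. Let $\Phi_0$ be the part of $\Phi$ coming from $\mathcal E_0$. Let $\mathcal B_s$ consist of the pinnings of $\pi[h]$, over all $h\in[0,s]^{\mathcal E}$ that vanish outside $\mathcal E_0$.

**Lemma 2.3.** *Let $\alpha,\beta\ge0$. Suppose that $\Phi_0(\tilde\nu,\tilde\mu)\le\alpha D(\tilde\nu\|\tilde\mu)+\beta I(\tilde\nu|\tilde\mu)$ for all $\tilde\mu\in\mathcal B_s$ and all $\tilde\nu$. Fix $\mu\in\mathcal B_s$, $\nu$ and $\xi>0$. Write $D=D(\nu\|\mu)$, $I=I(\nu|\mu)$ and $M=\alpha D+\beta e^sI$.*

*Then there is a random triple $(\nu',\pi',g)$, where $\pi'$ is a pinning of $\pi$, $g\in[0,s]^{\mathcal E}$ vanishes outside $\mathcal E_0$, and $\nu'$ has the support of $\mu'=\pi'[g]$, such that*
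$$
\mathbf E\,D(\nu'\|\mu')\ge D-3sM-\xi,\qquad \mathbf E\,I(\nu'|\mu')\le e^sI,
$$
$$
\mathbf E\langle g,\nu'\rangle\le6sM,\qquad \mathbf E\langle g,\mu'\rangle\le18sM .
$$

Theorem 1.2 uses a single infinitesimal step of this process, after which the leftover tilt is removed directly.

### 2.2. Removing the leftover tilt

Over a longer distance, direct removal costs too much when $\rho$ is small. We then use the MLS inequality of the *unperturbed* distribution to limit what a hot event can disclose.

**Lemma 2.4.** *Suppose that all blocks have size at most $k$ and that $\rho(\mu)\ge\rho\in(0,2]$. For $t\in(0,1)$, choose each block $A$ independently with probability $tw_A$, and let $S$ be the union of the chosen blocks. Then the marginals on $S$ satisfy, for all $\nu$,*
$$
\mathbf E_S\,D(\nu_S\|\mu_S)\le\exp\Big(-\frac\rho{6k}\int_t^1\frac{(1-r)^2}{r}\,dr\Big)D(\nu\|\mu)\le(e^2t)^{\rho/6k}D(\nu\|\mu).
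$$

The two lemmas combine to give a step whose length depends on $\sigma$ but not on $\rho$.

**Proposition 2.5.** *Suppose that all blocks have size at most $k$, that $\pi$ is $\sigma$-stable with $\sigma\in(0,1]$, and that $\rho_{\min}(\pi)\ge\rho\in(0,2]$. Put $\delta=e^{-2}4^{-6k/\rho}$. Then*
$$
\rho_{\min}(\pi[h])\ge3^{-\lceil1/\delta\rceil}\rho\qquad\text{for all }h\in[0,\sigma/1600]^{\mathcal E}.
$$

*Proof of Theorems 1.1 and 1.3(a).* For Theorem 1.1, we may assume $\gamma\le1$ and $\rho\le2$. Use the weights associated with $H$. By Lemma 2.2(a), every $\mu^{rH}$ is $\gamma$-stable. Cut the segment into $\lceil1600L/\gamma\rceil$ equal pieces and apply Proposition 2.5 to each in turn.

For Theorem 1.3(a), do the same on the segment from $\mu^{(\theta)}$ to $\mu$. Here the blocks are singletons of weight one, $L=\log(1/\theta)$, and $\sigma=1/(1+\eta)$. ∎

## 3. Definitions and Preliminaries

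### 3.1. Entropy and the Dirichlet form

A test distribution $\nu$ always has the same support as its reference $\mu$, and $f=\nu/\mu$. Let $\psi(q,p)=q\log(q/p)-q+p$. This function is jointly convex and homogeneous of degree one, and
$$
\psi(q,p)\ge\frac{(q-p)^2}{2\max(q,p)}\ge\frac{\varphi(q,p)}2 .
\tag{4}
$$
For a finite measure $m$ we have $\mathbf{Ent}_mf=\inf_{c>0}\sum_xm(x)\psi(f(x),c)$, which is increasing in $m$. In particular $D(\nu\|\mu)=\mathbf{Ent}_\mu f$.

A *fiber at $v$* consists of the feasible configurations with prescribed spins outside $v$. Suppose its points have $\mu$-masses $m_i$ and $f$-values $f_i$. Its contribution to $I(\nu|\mu)$ is
$$
\frac12\sum_{i\neq j}\frac{m_im_j}{\sum_rm_r}(f_i-f_j)(\log f_i-\log f_j),
\tag{5}
$$
or $\mathbf{Ent}_mf$ in the AT version.

**Fact 3.1 (bounded perturbation).** *Replacing $\mu$ by a measure between $\mu/c$ and $c\mu$ changes entropies, variances and the forms (5) of a fixed function by at most a factor $c^3$.*

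Linearizing at $f=1$ gives $\rho\le2\gamma$. Also $\gamma_{\min}\le1$: take two distinct feasible configurations at least Hamming distance and pin the sites where they agree, which leaves a chain with gap $1$ or $0$. Hence $\rho_{\min}\le2\gamma_{\min}\le2$.

Constants in $O(\cdot)$ may depend on the space, the weights and the reference distributions, but never on $\nu$ or $\varepsilon$. They occur only in error terms that disappear in a limit.

Let $G_{t,v}$ be the part of $G_t$ coming from blocks that contain $v$. Exactly one event of each block holds at any configuration. So (2) gives $0\le G_{t,v}\le s$ when $t\in[0,s]^{\mathcal E}$. By (2) and Cauchy–Schwarz, $G_{t,v}^2\le\sum_{a=(A,y):\,v\in A}w_at_a^2\mathbf 1_a/|A|$, and therefore
$$
\sum_vG_{t,v}^2\le\sum_aw_at_a^2\mathbf 1_a .
\tag{6}
$$

### 3.2. Reports

Let $u\in[0,\varepsilon]^{\mathcal E}$ with $\varepsilon\le1$. A *report of intensity $u$* on a configuration $x$ is a random set $R$ containing each event $a$ that holds at $x$, independently with probability $1-e^{-w_au_a}$. Its likelihood is
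$$
\ell_R(x)=e^{-G_u(x)}\prod_{a\in R}(e^{w_au_a}-1)\mathbf 1_a(x).
$$
Define the posteriors $\nu_R\propto\ell_R\nu$ and $\mu_R\propto\ell_R\mu$. Then $\mu_\varnothing=\mu[-u]$, and every $\mu_R$ is a pinning of $\mu[-u]$. Let $\mathrm{Info}$ be the relative entropy of the law of $R$ under $\nu$ with respect to its law under $\mu$.

**Lemma 3.2.** *With $R$ drawn under $\nu$, the following hold.*

*(a) $\mathbf E\,\nu_R=\nu$ and $\mathbf E\,D(\nu_R\|\mu_R)=D(\nu\|\mu)-\mathrm{Info}$.*

*(b) $\mathbf E\,I(\nu_R|\mu_R)\le e^\varepsilon I(\nu|\mu)$.*

*(c) For every signed measure $\zeta$ on $\Omega(\mu)$ of total mass zero,*
$$
\sum_R\frac{\zeta(\ell_R)^2}{\mu(\ell_R)}=\sum_aw_au_a\frac{\zeta(a)^2}{\mu(a)}+O(\varepsilon^2\|\zeta\|_1^2),
$$
*where terms with zero denominator are omitted.*

*(d) If $u$ is supported on the mild events of $\mathcal E_0$, then $\mathrm{Info}\le3\varepsilon\Phi_0(\nu,\mu)+O(\varepsilon^2)D(\nu\|\mu)$.*

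*Proof.* Part (a) is Bayes' rule and the chain rule.

For (b), the quantity $\nu(\ell_R)I(\nu_R|\mu_R)$ is the sum of the fiber contributions of $f$ for the measure $\ell_R\mu$. Fix a fiber at $v$. If $R$ contains an event whose block includes $v$, the contribution is zero. Otherwise $\ell_R=c_Re^{-G_{u,v}}$ on the fiber, with constants $c_R$ that sum to at most one. Each coefficient in (5) is then multiplied by at most $c_Re^\varepsilon$. In the AT version, $\mathbf{Ent}_mf$ is multiplied by at most $c_R$. Now sum over $R$.

For (c), we have $\zeta(\ell_\varnothing)=O(\varepsilon\|\zeta\|_1)$, because $\zeta$ has mass zero. Reports with at least two events carry a factor $O(\varepsilon^2)$. The report $\{a\}$ contributes the displayed term, up to the stated error.

For (d), bound relative entropy by $\chi^2$, and apply (c) with $\zeta=\nu-\mu$. Then use (3) and Pinsker's inequality. ∎

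### 3.3. Changing the reference distribution

**Lemma 3.3.** *For $u\in[0,s]^{\mathcal E}$,*
$$
\sqrt{I(\nu|\mu[-u])}\le e^{3s}\Big(\sqrt{I(\nu|\mu)}+\sqrt{2\textstyle\sum_aw_au_a^2\,\nu(a)}\Big).
$$

*Proof.* By Minkowski's inequality and (6), it suffices to treat one fiber. Let $q,p$ be the conditional laws of $\nu,\mu$ on it, and let $z=G_{u,v}\in[0,s]$. Put $p'\propto pe^{-z}$ and $m=\mathbf E_qz^2$. Let $J$ and $J'$ be the divergences that (1) assigns to $(q,p)$ and $(q,p')$. We must show that $\sqrt{J'}\le e^{3s}(\sqrt J+\sqrt{2m})$.

*MLS version.* Let $\Lambda_{ij}$ be the logarithmic mean of $q_ip_j$ and $q_jp_i$, and let $L_{ij}=\log\frac{q_ip_j}{q_jp_i}$. Then $J=\frac12\sum_{i,j}\Lambda_{ij}L_{ij}^2$. Passing to $p'\le e^sp$ multiplies $\Lambda_{ij}$ by at most $e^s$, and adds $z_i-z_j$ to $L_{ij}$. Thus
$$
\sqrt{J'}\le e^{s/2}\big(\sqrt J+\sqrt Y\big),\qquad Y=\tfrac12\sum_{i,j}\Lambda_{ij}(z_i-z_j)^2\le\sum_{i,j}\Lambda_{ij}z_i^2 .
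$$
Considering $|L_{ij}|\le1$ and $|L_{ij}|>1$ separately gives $\Lambda_{ij}\le2q_ip_j+\Lambda_{ij}L_{ij}^2$. So $Y\le2m+2s^2J$, which suffices.

*AT version.* Here
$$
J'=J+\mathbf E_qz+\log\mathbf E_pe^{-z}\le J+(\mathbf E_qz-\mathbf E_pz)+\tfrac12\mathbf E_pz^2 .
$$
By (4), $\sum_i\varphi(q_i,p_i)\le2J$. By (3), it follows that $\mathbf E_pz^2\le2m+12s^2J$. Put $Y=\frac32m+6s^2J$. Cauchy–Schwarz gives $|\mathbf E_qz-\mathbf E_pz|\le2\sqrt{JY}$. Hence $J'\le(\sqrt J+\sqrt Y)^2$, which again suffices. ∎

## 4. Stability and Marginals

This section contains the proof of Lemma 2.2.

### 4.1. Proof of part (a)

Fix a pinning, and center $t$ on each block so that $\mathbf E\,t_{(A,X_A)}=0$. The Poincaré inequality and (6) give
$$
\gamma_{\min}\mathbf{Var}(G_t)\le\sum_v\mathbf E\,G_{t,v}^2\le Q(t).
$$

### 4.2. Proof of part (b)

Let $\sigma(\mu)$ be the best stability constant. We may assume it is finite, since otherwise every $G_t$ is constant. It is positive by Cauchy–Schwarz. For $u\in[0,1]^{\mathcal E}$ we show that
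$$
\sigma(\mu[-\varepsilon u])\le\sigma(\mu)+\varepsilon+O(\varepsilon^2).
\tag{7}
$$
By Fact 3.1, the function $r\mapsto\sigma(\mu[-ru])$ is continuous. Inequality (7), applied at each point, bounds its upper right derivative by one. So $\sigma(\mu[-su])\le\sigma(\mu)+s$ for every $\mu$. Applying this to $\mu[t]$, with $t$ equal to $su$ plus a constant, proves (b).

To prove (7), replace $\mu$ by a pinning at which $\sigma=\sigma(\mu)$ is attained. Choose $t$ such that $G=G_t$ has mean zero and variance one, and $Q_\mu(t)\le\sigma+\varepsilon^2$. Draw a report of intensity $\varepsilon u$ under $\mu$. By the law of total variance,
$$
\mathbf E\,Q_{\mu_R}(t)\le Q_\mu(t),\qquad \mathbf E\,\mathbf{Var}_{\mu_R}G=1-B,\qquad B=\mathbf{Var}(\mathbf E[G\mid R]).
$$

Put $g_a=\mathbf E_\mu[G\mid a]$ for feasible $a$, and $N=\sum_aw_a\mu(a)g_a^2$. Then
$$
N=Q_\mu(g)=\mathbf{Cov}_\mu(G,G_g)\le\sqrt{N/\sigma},
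$$
so $N\le1/\sigma$. Lemma 3.2(c), with $\zeta=G\mu$, gives $B\le\varepsilon/\sigma+O(\varepsilon^2)$.

By Fact 3.1, each $\mu_R$ is $(\sigma-O(\varepsilon))$-stable, and $\mathbf{Pr}[R=\varnothing]\mathbf{Var}_{\mu_\varnothing}G=1+O(\varepsilon)$. The nonempty reports therefore contribute only $O(\varepsilon)$ to $\mathbf E\,\mathbf{Var}_{\mu_R}G$. It follows that
$$
\mathbf{Pr}[R=\varnothing]\big(Q_{\mu_\varnothing}(t)-\sigma\mathbf{Var}_{\mu_\varnothing}G\big)\le\sigma B+O(\varepsilon^2)\le\varepsilon+O(\varepsilon^2).
$$
Since $\mu_\varnothing=\mu[-\varepsilon u]$, this proves (7).

### 4.3. Proof of part (c)

Write $q_a=\nu(a)$, $p_a=\mu(a)$ and $\kappa=2/\sigma$, and ignore infeasible events. Set
$$
y_a=\frac{q_a-p_a}{3(q_a+p_a)},\qquad t_a(r)=\frac{\log(1+ry_a)}{\kappa},\qquad F(r)=\log\mathbf E_\mu e^{G_{t(r)}} .
$$
For $r\in[0,1]$, the entries of $t(r)$ lie in an interval of length less than $\sigma/2$. By (b), $\mu_r=\mu[t(r)]$ is $(1/\kappa)$-stable. Since $t_a''=-\kappa(t_a')^2$,
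$$
F''=\mathbf{Var}_{\mu_r}(G_{t'})+\mathbf E_{\mu_r}G_{t''}\le\sum_aw_a\mu_r(a)\big(\kappa(t_a')^2+t_a''\big)=0 .
$$
Hence $F(1)\le F'(0)=\kappa^{-1}\sum_aw_ap_ay_a$. Now use the variational formula for relative entropy, and $\log(1+y)\ge y-y^2$ for $|y|\le1/3$:
$$
D(\nu\|\mu)\ge\langle t(1),\nu\rangle-F(1)\ge\frac1\kappa\sum_aw_a\big((q_a-p_a)y_a-q_ay_a^2\big)\ge\frac{2\Phi}{9\kappa}=\frac{\sigma\Phi}9 .\qquad∎
$$

## 5. Lipschitz Continuity

Here we establish Theorem 1.2. By Fact 3.1, $\rho_{\min}(\mu^{rH})$ is continuous in $r$, and it is either zero for all $r$ or positive for all $r$. Assume that $\rho=\rho_{\min}(\mu)>0$. It suffices to prove, for $u\in[0,1]^{\mathcal E}$ and all small $\varepsilon>0$, that
$$
\rho_{\min}(\mu[-\varepsilon u])\le\rho+100\varepsilon .
\tag{8}
$$
Indeed, integrating (8) as in Section 4.2 gives $\rho_{\min}(\mu^H)\le\rho_{\min}(\mu)+100\|H\|$. Applying this to $\mu^H$ and $-H$ gives the reverse bound.

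Replace $\mu$ by a pinning at which $\rho$ is attained. Choose $\nu\ne\mu$ with $I\le(\rho+\varepsilon^2)D$, where $I=I(\nu|\mu)$ and $D=D(\nu\|\mu)$. Since $\gamma_{\min}\ge\rho/2$, Lemma 2.2 gives
$$
\Phi(\nu,\mu)\le18D/\rho .
\tag{9}
$$
Split $u=u^{\rm mild}+u^{\rm hot}$ according to the type of each event.

### 5.1. Mild events

Draw a report of intensity $\varepsilon u^{\rm mild}$ under $\nu$. Write $P_R$ for its law, $D_R=D(\nu_R\|\mu_R)$ and $I_R=I(\nu_R|\mu_R)$. Lemma 3.2 and (9) give
$$
\sum_RP_R(I_R-\rho D_R)\le e^\varepsilon I-\rho(D-\mathrm{Info})\le\big((\rho+54)\varepsilon+O(\varepsilon^2)\big)D .
$$
By Fact 3.1, $P_\varnothing D_\varnothing=\mathbf{Ent}_{\ell_\varnothing\mu}f=(1+O(\varepsilon))D$. Hence $\sum_{R\ne\varnothing}P_RD_R=O(\varepsilon)D$.

Each $\mu_R$ is within a factor $1+O(\varepsilon)$ of a pinning of $\mu$, so $I_R\ge(\rho-O(\varepsilon))D_R$. The nonempty reports thus contribute at least $-O(\varepsilon^2)D$ to the sum above. We conclude that
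$$
I_\varnothing/D_\varnothing\le\rho+(\rho+54)\varepsilon+O(\varepsilon^2).
\tag{10}
$$

### 5.2. Hot events

Keep $\nu_\varnothing$ fixed, and change the reference from $\mu_\varnothing$ to $\mu_\varnothing[-\varepsilon u^{\rm hot}]=\mu[-\varepsilon u]$. Pointwise, $\nu_\varnothing=(1+O(\varepsilon))\nu$ and $\mu_\varnothing=(1+O(\varepsilon))\mu$. For small $\varepsilon$, every hot event therefore has $\nu_\varnothing(a)\ge\mu_\varnothing(a)$. By Jensen's inequality,
$$
D(\nu_\varnothing\|\mu[-\varepsilon u])\ge D_\varnothing+\varepsilon\big(\langle u^{\rm hot},\nu_\varnothing\rangle-\langle u^{\rm hot},\mu_\varnothing\rangle\big)\ge D_\varnothing .
$$
By (3) and (9),
$$
\sum_{a\text{ hot}}w_a\nu_\varnothing(a)\le(1+O(\varepsilon))\,108D_\varnothing/\rho .
$$
Lemma 3.3 and (10) now yield
$$
\begin{aligned}
\rho(\mu[-\varepsilon u])&\le e^{6\varepsilon}\Big(\sqrt{\rho+(\rho+54)\varepsilon}+\varepsilon\sqrt{216/\rho}\Big)^2+O(\varepsilon^2)\\
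&=\rho+\big(7\rho+54+2\sqrt{216}\big)\varepsilon+O(\varepsilon^2).
\end{aligned}
$$
As $\rho\le2$, the coefficient of $\varepsilon$ is less than $98$. This proves (8) and the theorem. ∎

## 6. Censored Localization

We turn to Lemma 2.3. Write $\mu$ as a pinning of $\pi[h]$, where $h\in[0,s]^{\mathcal E}$ vanishes outside $\mathcal E_0$. Take a large integer $N$ and put $\varepsilon=s/N$.

Start from $(\nu_0,\mu_0)=(\nu,\mu)$. At step $j=0,\dots,N-1$, draw a report under $\nu_j$. Its intensity is $h_a/N$ on the events that are mild for $(\nu_j,\mu_j)$, and zero on the hot events. Let $(\nu_{j+1},\mu_{j+1})$ be the pair of posteriors. Every $\mu_j$ lies in $\mathcal B_s$.

Put $(\nu',\mu')=(\nu_N,\mu_N)$. Then $\mu'=\pi'[g]$ for a pinning $\pi'$ of $\pi$, where
$$
g_a=\frac{h_a}N\cdot\#\{j: a\text{ is hot at step }j\}.
$$

By Lemma 3.2(a) and (b), $\mathbf E\,D(\nu_j\|\mu_j)\le D$ and $\mathbf E\,I(\nu_j|\mu_j)\le e^sI$ for all $j\le N$. The hypothesis then gives $\mathbf E\,\Phi_0(\nu_j,\mu_j)\le M$.

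The positive masses of the members of $\mathcal B_s$ have a common lower bound, so the error in Lemma 3.2(d) is uniform over the process. Summing over the steps,
$$
\mathbf E\,D(\nu'\|\mu')\ge D-3sM-O(1/N)\,D .
$$
The last term is at most $\xi$ for large $N$.

For each event $a$, the sequence $\nu_j(a)$ is a martingale. Whether $a$ is hot at step $j$ is determined by the first $j$ reports. Hence (3) gives
$$
\mathbf E\langle g,\nu'\rangle\le\varepsilon\sum_{j<N}\mathbf E\sum_{\substack{a\in\mathcal E_0\\ a\text{ hot at step }j}}w_a\nu_j(a)\le6sM .
$$
The last inequality of (3) then gives $\mathbf E\langle g,\mu'\rangle\le12sM+6sM$. This proves Lemma 2.3. ∎

We record how $\mu'$ compares with $\pi'$. Since $G_g\ge0$, Jensen's inequality gives $0\le\log\mathbf E_{\pi'}e^{G_g}\le\langle g,\mu'\rangle$. So $e^{-\langle g,\mu'\rangle}\pi'\le\mu'\le e^{G_g}\pi'$. For every $S\subseteq V$, it follows that
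$$
D(\nu'\|\pi')\le D(\nu'\|\mu')+\langle g,\nu'\rangle,
\qquad
D(\nu'_S\|\mu'_S)\le D(\nu'_S\|\pi'_S)+\langle g,\mu'\rangle .
\tag{11}
$$

## 7. Block Factorization from the Modified Log-Sobolev Inequality

This section proves Lemma 2.4 and Theorem 1.4. The AT inequality implies the MLS inequality with the same constant, so we work with the latter.

Let $f_S=\mathbf E_\mu[f\mid X_S]$ and $d(S)=\mathbf{Ent}_\mu f_S=D(\nu_S\|\mu_S)$. For $S\subseteq S'$,
$$
d(S')-d(S)=\mathbf E_\mu\psi(f_{S'},f_S)\ge0 .
\tag{12}
$$
Put $K(t)=\mathbf E_S\,d(S)$. Let $S_{-A}$ be the union of the chosen blocks other than $A$. Differentiating gives
$$
K'(t)=\sum_Aw_A\Delta_A,\qquad \Delta_A=\mathbf E\big[d(S_{-A}\cup A)-d(S_{-A})\big].
$$
We apply the MLS inequality to the averaged density $F=\mathbf E_Sf_S$.

### 7.1. The entropy of $F$

The difference $K(t)-\mathbf{Ent}_\mu F$ is the $\mu$-average of the entropy of $f_S(x)$, viewed as a function of the independent choices of blocks. Tensorize this entropy over those choices. For the choice of $A$, take $c=f_{S_{-A}}(x)$ in the variational formula of Section 3.1. With (12), this gives
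$$
K(t)-\mathbf{Ent}_\mu F\le\sum_Atw_A\Delta_A=tK'(t).
\tag{13}
$$

### 7.2. The Dirichlet form of $F$

Let $S(v)$ be the union of the chosen blocks that do not contain $v$, and let $F_v=\mathbf E f_{S(v)}$. This function is constant on each fiber at $v$. With probability at least $1-t$, independently of $S(v)$, no chosen block contains $v$. Hence $z=F/F_v\ge1-t$.

For $z,z'\ge1-t$, direct expansion and (4) give
$$
\psi(z,z')=2\psi(z,1)+\frac{(z'-1)^2}{z'}-\psi(z,1/z')\le2\psi(z,1)+\frac2{1-t}\psi(z',1).
$$
On a fiber at $v$, the covariance of $F$ and $\log F$ equals $F_v\,\mathbf E\,\psi(z,z')$, where $z,z'$ are independent copies. By convexity of $\psi$ and (12), the total contribution of $v$ to $I(F\mu|\mu)$ is therefore at most
$$
\frac4{1-t}\,\mathbf E_\mu\psi(F,F_v)\le\frac4{1-t}\,\mathbf E\big[d(S)-d(S(v))\big].
$$

List the blocks containing $v$ as $A_1,\dots,A_r$. Let $S_j$ be the union of $S(v)$ with the chosen blocks among $A_1,\dots,A_j$. Then
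$$
\mathbf E\big[d(S)-d(S(v))\big]=\sum_jtw_{A_j}\mathbf E\big[d(S_{j-1}\cup A_j)-d(S_{j-1})\big].
$$
We have $S_{-A_j}=S_{j-1}$ whenever none of $A_{j+1},\dots,A_r$ is chosen. This has probability at least $1-t$ and is independent of $S_{j-1}$. So the $j$-th expectation is at most $\Delta_{A_j}/(1-t)$. Summing over $v$ counts each block at most $k$ times, and therefore
$$
I(F\mu|\mu)\le\frac{4k}{(1-t)^2}\,tK'(t).
\tag{14}
$$

*Proof of Lemma 2.4.* Combining (13), (14) and $\rho\le2$ gives
$$
K(t)\le\frac{6k}{\rho(1-t)^2}\,tK'(t).
$$
Integrate from $t$ to $1$ and use $K(1)\le D(\nu\|\mu)$. The second bound in the lemma holds because the integral is at least $\log(1/t)-2$. ∎

*Proof of Theorem 1.4.* By homogeneity and continuity, assume that $f=\nu/\mu>0$. Take singleton blocks of weight one and $t=1-\theta$. The set $R$ is a function of $(S,X_S)$. By the chain rule and data processing,
$$
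\mathbf E_R\,\mathbf{Ent}_{\mu(\cdot\mid R)}f\ge D(\nu\|\mu)-K(1-\theta).
$$
The integral in Lemma 2.4 is at least $\theta^3/3$. Finally, $1-e^{-\rho\theta^3/18}\ge\rho\theta^3/20$. ∎

## 8. The Boosting Theorems

### 8.1. Proof of Proposition 2.5

Take $\mathcal E_0=\mathcal E$ and $T=\sigma/1600$. Let $C(s)$ be the supremum of $1/\rho(\mu)$ over $\mu\in\mathcal B_s$, so that $C(0)\le1/\rho$. We claim that
$$
C(s)\le3\,C\big((s-\delta)_+\big)\qquad\text{for }0<s\le T.
\tag{15}
$$
Iterating (15) at most $\lceil1/\delta\rceil$ times proves the proposition.

By Lemma 2.2(b), all members of $\mathcal B_s$ are $(\sigma/2)$-stable. By Lemma 2.2(c), we may apply Lemma 2.3 with $\alpha=18/\sigma$ and $\beta=0$. Fix $\mu\in\mathcal B_s$ and $\nu\neq\mu$, and obtain $(\nu',\pi',g)$. Note that $sM\le9D/800$.

Now draw one *uncensored* report under $\nu'$, of intensity $u_a=\min(g_a,\delta)$. Its posteriors $(\nu'',\mu'')$ satisfy $\mu''\in\mathcal B_{(s-\delta)_+}$.

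This report can be simulated by choosing each block $A$ with probability $\delta w_A$, observing the spins of the chosen blocks, and discarding some of the observations at random. A similar simulation is used in [GP27]. Let $S$ be the union of the chosen blocks. Data processing, (11), and Lemma 2.4 applied to $\pi'$ give
$$
\mathrm{Info}\le\mathbf E_SD(\nu'_S\|\mu'_S)\le\tfrac14\big(D(\nu'\|\mu')+\langle g,\nu'\rangle\big)+\langle g,\mu'\rangle ,
$$
because $(e^2\delta)^{\rho/6k}=1/4$. Taking expectations and choosing $\xi$ small,
$$
\mathbf E\,D(\nu''\|\mu'')\ge\tfrac34D-22sM-\xi\ge\tfrac12D .
$$
On the other hand, $\mathbf E\,I(\nu''|\mu'')\le e^{2s}I\le\frac32I$. The MLS inequality for $\mu''$ therefore gives $D\le3C((s-\delta)_+)I$, which is (15). ∎

### 8.2. Proof of Theorem 1.3(b)

Put $\pi=\mu^{(\theta)}$, $T=\log(1/\theta)$ and $\rho=\rho_{\min}(\pi)$. We may assume $\rho>0$. Use singleton blocks of weight one, and let $\mathcal E_0$ consist of the events $X_v=+1$. Then $\mathcal B_T$ consists of the pinnings of $\mu^{(\lambda)}$ for $\lambda\in[\theta,1]^V$.

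The $\infty$-norm lets us control $\Phi_0$ by the Dirichlet form.

**Lemma 8.1.** *For all $\tilde\mu\in\mathcal B_T$ and all $\tilde\nu$,*
$$
\Phi_0(\tilde\nu,\tilde\mu)\le\beta\,I(\tilde\nu|\tilde\mu),\qquad\text{where }\beta=9(1+\eta)e^{(9\eta+10)T}/\rho .
$$

*Proof.* Run the process of Section 6 from $(\tilde\nu,\tilde\mu)$ without censoring, with $\varepsilon=T/N$. It ends with $\mu_N$ equal to a pinning of $\pi$.

Consider one step, of intensity $u\le\varepsilon$. Let $q_v,p_v$ be the probabilities of $X_v=+1$ under $\nu_j,\mu_j$, and let $q'_v,p'_v$ be their values after the step. Omit the sites with $p_v=0$, which contribute nothing. Put
$$
\Gamma(z,v)=\mu_j(X_v=+1\mid X_z=+1)-p_v .
$$
We have $\Gamma(z,v)=(1-p_z)\Psi(z,v)$ for $z\ne v$, and $\Gamma(z,z)=1-p_z$. So the absolute row sums of $\Gamma$ are at most $1+\eta$. The matrix $p_z\Gamma(z,v)$ is a covariance matrix, and hence is symmetric.

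An empty report changes $p_v$ by $-\sum_zu_zp_z\Gamma(z,v)+O(\varepsilon^2)$. The report of $z$ alone has probability $u_zq_z+O(\varepsilon^2)$ and changes $p_v$ by $\Gamma(z,v)+O(\varepsilon)$. Therefore
$$
\mathbf E\,q'_v=q_v,\qquad \mathbf E\,p'_v=p_v+\sum_zu_z(q_z-p_z)\Gamma(z,v)+O(\varepsilon^2).
$$

Let $r_v=|q_v-p_v|/(q_v+p_v)\le1$. The function $\varphi$ is jointly convex, and $|\partial_p\varphi(q_v,p_v)|\le3r_v$. By Jensen's inequality and the tangent inequality, the expected decrease of $\Phi_0$ in this step is at most
$$
3\varepsilon\sum_{z,v}|q_z-p_z|\,|\Gamma(z,v)|\,r_v+O(\varepsilon^2).
$$
Now use $|q_z-p_z|\le\varphi(q_z,p_z)+2p_zr_z$, then $2r_zr_v\le r_z^2+r_v^2$ and symmetry. The double sum is at most
$$
(1+\eta)\Phi_0+2(1+\eta)\sum_zp_zr_z^2\le3(1+\eta)\Phi_0 .
$$
Thus each step preserves a fraction $1-9(1+\eta)\varepsilon$ of $\Phi_0$ in expectation, up to $O(\varepsilon^2)$.

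At the end, Lemma 2.2(c), the MLS inequality for $\mu_N$ and Lemma 3.2(b) give
$$
\mathbf E\,\Phi_0(\nu_N,\mu_N)\le\frac{9(1+\eta)}\rho\,e^TI(\tilde\nu|\tilde\mu).
$$
Letting $N\to\infty$ proves the lemma. ∎

Apply Lemma 2.3 to any pinning of $\mu$ and any test distribution, with $s=T$, $\alpha=0$ and this $\beta$. Then $M=\beta e^TI$. The second inequality of (11), with $S=V$, gives
$$
D-\xi\le\mathbf E\,D(\nu'\|\pi')+21TM .
$$
Since $\pi'=\mu'[-g]$ is a pinning of $\pi$, Lemma 3.3 gives
$$
D(\nu'\|\pi')\le\frac{I(\nu'|\pi')}\rho\le\frac{2e^{6T}}\rho\big(I(\nu'|\mu')+2T\langle g,\nu'\rangle\big).
$$
Take expectations and let $\xi\to0$. Using $\rho\le2$, $\beta\ge2$ and $\max(T,T^2)\le e^T$, we obtain
$$
\frac DI\le\frac{2e^{7T}}\rho+\frac{24T^2e^{7T}\beta}\rho+21Te^T\beta\le\frac{67e^{8T}\beta}\rho\le\frac{700(1+\eta)\,\theta^{-(9\eta+18)}}{\rho^2}.
$$
This proves Theorem 1.3(b). ∎
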